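# A Short Proof of the Distortion-Spectrum Identities, with Their List, Erasure, and Multiple-Access Counterparts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elkayam and Feder express the average distortion of an i.i.d. random codebook, and that of any fixed code, exactly through one functional, the distortion spectrum. Their proof of the random-coding identity transforms the distortions into uniform variables, inverts the transform, and integrates by parts against the law of a minimum. We remove all of these steps by writing the minimum as a sum over the possible winners and conditioning on one codeword. The resulting proof of the two identities uses no lemma. It holds for arbitrary measurable alphabets and any nonnegative measurable distortion, with at least two codewords in the random case. For finite alphabets, two elementary lemmas then give the other ten theorems of their paper. These cover list, erasure, and multiple-access decoding with dithered ties, and variational formulas for the distortion spectrum and for the error spectra of matched metrics.

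**Index Terms.** One-shot information theory, pairwise error probability, rate–distortion, list decoding, erasure decoding, multiple-access channel.

## I. Introduction

Elkayam and Feder [1] carry their pairwise-error-probability (PEP) treatment of channel coding [2] over to four other problems. Their leading result, which we take as the main theorem, is a pair of exact formulas for lossy compression with $M$ codewords [1, Thms. 10 and 11]:
$$
D_{\rm rand}(Q_Y,M)=\int_0^\infty D_s(z,Q_Y)K_M(z)\,dz,\qquad D(\mathcal C)=D_s(\log M,Q_Y^{\mathcal C}).
$$
Here $D_s$ is the distortion spectrum, $K_M$ is an explicit density, and $Q_Y^{\mathcal C}$ is the empirical distribution of the code. The first formula takes most of the work. In [1] and its predecessor [3], each distortion is replaced by a uniform rank and recovered through a quantile map. The reason offered in [1] is that a distortion is a number, while the channel-coding argument deals only with events.

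We show that the channel-coding argument suffices. The smallest distortion is the sum, over the codewords, of a codeword's distortion times the indicator that it wins. The probability of winning is the same as in channel coding, and the distortion enters only as a weight.

Since [1] treats four settings, we also prove each of its other theorems, for finite alphabets as it states them.

- **Lossy source coding** (Section III). Theorem 4 is the main theorem, and its proof needs only the definitions. A formula in terms of distortion balls then yields convexity, a slightly sharper explicit achievability bound, and the variational forms.
- **Joint source–channel coding with list decoding** (Section IV). The achievability bound and the fixed-code identity come from counting the candidates that beat the true one. The meta-converse is a special case of the lossy variational formula.
- **Erasure decoding** (Section V). Each of the two error bounds is one conditional union bound. The correct-decoding results follow from the preceding sections.
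- **The two-user multiple-access channel** (Section VI). We use the same count on a grid of message pairs.

No result of [1]–[3] is assumed. The principal simplification is the proof of the random-coding identity. The fixed-code identities already had short counting proofs, and in Sections IV–VI we keep the strategy of [1] while removing intermediate steps.

## II. The PEP and Two Elementary Lemmas

Logarithms are natural, and alphabets are finite except in Sections III-A and III-B. Each candidate has a score in $[-\infty,\infty]$ and an independent dither, uniform on $[0,1]$. One candidate *beats* another if it has a larger score, or an equal score and a smaller dither. For a score distribution $\mu$, put
$$
p_\mu(s,u)\triangleq\mu\{S>s\}+u\,\mu\{S=s\}.\tag{1}
$$
This is the probability that a rival with score $S\sim\mu$ and a fresh dither beats a candidate with score $s$ and dither $u$. Every PEP below has this form.

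The two lemmas of this section are not used in the proof of the main theorem.

**Lemma 1** (Counting the rivals). *Let $\mu_1,\dots,\mu_N$ be score distributions with average $\mu$. Give candidate $i$ the score $s$, and give the candidates $j\ne i$ independent scores with laws $\mu_j$. Let $B$ be the number of candidates that beat $i$, let $p=p_\mu(s,U_i)$, and let $1\le L\le N$.*

1. *$\mathbb P\{B\ge L\mid U_i\}\le\binom NL p^L$.*
2. *If every $\mu_j$ is a point mass and $\mu_i=\delta_s$, then $B$ has the same law as $\lfloor Np\rfloor$. In particular, $\mathbb P\{B\ge L\}=\mathbb P\{p\ge L/N\}$.*

*Proof.* 1) The numbers $\pi_j=p_{\mu_j}(s,U_i)$, $1\le j\le N$, have mean $p$. Given $U_i$, the rivals $j\neq i$ beat $i$ independently with probabilities $\pi_j$. The union bound and Maclaurin's inequality (Appendix A) give
$$
\mathbb P\{B\ge L\mid U_i\}\le\sum_{|J|=L}\prod_{j\in J}\pi_j\le\binom NLp^L .
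$$

2) Suppose that $a$ scores exceed $s$ and that $k$ scores equal $s$, counting that of $i$. The dithers order the tied candidates uniformly at random, so $B$ is uniform on $\{a,\dots,a+k-1\}$. So is the integer part of $Np=a+kU_i$. ∎

The second lemma is the finite case of the classical distributional transform [4].

**Lemma 2** (Level sets). *Let $S\sim\mu$ take finitely many values, and let $p=p_\mu(S,U)$ with $U$ an independent dither. Then $p$ is uniform on $[0,1]$. For each $s$, the events $\{S<s\}$ and $\{p>\mu\{S\ge s\}\}$ agree almost surely.*

*Proof.* Cut $[0,1]$ into consecutive intervals whose lengths are the masses of the values of $S$, largest value first. By (1), $p$ is obtained by choosing an interval with probability equal to its length and then a uniform point in it. The intervals of the values at least $s$ fill $[0,\mu\{S\ge s\}]$. ∎

## III. Lossy Source Coding

Versions of both identities appear in [3, Thms. 2 and 7]. For a single source symbol, the random-coding identity is also the representation by Cherny and Madan [5] of an expected minimum as a Beta mixture of tail means. They obtain it by a computation with uniform order statistics.

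The device we use instead, symmetry followed by conditioning on one sample, is standard. It gives the exact random-coding error in channel coding [6, Thm. 15], [2, Thm. 8], and it is used for best-of-$N$ selection with continuous scores [7, App. A.1]. Our point is that it proves the spectrum identity directly, ties included.

### A. Setup and the distortion spectrum

Let $X\sim P_X$, and let $d:\mathcal X\times\mathcal Y\to[0,\infty)$ be measurable. A code $\mathcal C=(y_1,\dots,y_M)$, with repetitions allowed, has empirical distribution $Q_Y^{\mathcal C}$ and distortion
$$
D(\mathcal C)\triangleq\mathbb E\min_i d(X,y_i).
$$
We write $D_{\rm rand}(Q_Y,M)$ for the mean of $D(\mathcal C)$ when the codewords are i.i.d. $Q_Y$. The score of a codeword $y$ is $-d(X,y)$.

**Definition 3** (Pairwise correct probability and spectrum [1]). For a prior $Q_Y$ and $z\ge0$, let
$$
p_c(y\mid x;u)\triangleq Q_Y\{d(x,\cdot)<d(x,y)\}+u\,Q_Y\{d(x,\cdot)=d(x,y)\},
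$$
$$
D_s(z,Q_Y)\triangleq e^z\,\mathbb E\big[d(X,Y)\,\mathbf 1\{p_c(Y\mid X;U)\le e^{-z}\}\big],
$$
where $X\sim P_X$, $Y\sim Q_Y$ and the dither $U$ are independent.

### B. Random coding and the fixed-code converse

**Theorem 4** (Main theorem; [1, Thms. 10 and 11]). *Let the alphabets be arbitrary measurable spaces and let $d\ge0$ be measurable. Infinite expectations are allowed.*

*(a) For $M\ge2$, the function $K_M(z)\triangleq M(M-1)e^{-2z}(1-e^{-z})^{M-2}$ is a probability density on $[0,\infty)$, and for every $Q_Y$,*
$$
D_{\rm rand}(Q_Y,M)=\int_0^\infty D_s(z,Q_Y)\,K_M(z)\,dz .
$$

*(b) Every code of size $M\geq1$ satisfies*
$$
D(\mathcal C)=D_s(\log M,Q_Y^{\mathcal C})\ \ge\ \inf_{Q_Y}D_s(\log M,Q_Y).
$$

*Proof.* (a) Almost surely one codeword beats all the others, and it attains the minimum distortion. By symmetry,
$$
D_{\rm rand}(Q_Y,M)=M\,\mathbb E\big[d(X,Y_1)\,\mathbf 1\{\text{codeword 1 wins}\}\big].
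$$
Given $(X,Y_1,U_1)$, each of the other $M-1$ codewords beats the first independently with probability $p=p_c(Y_1\mid X;U_1)$, by the definition of $p_c$. Hence
$$
D_{\rm rand}(Q_Y,M)=\mathbb E\big[d(X,Y_1)\,M(1-p)^{M-1}\big].\tag{2}
$$
The function $M(1-e^{-z})^{M-1}$ vanishes at $z=0$ and has derivative $e^zK_M(z)$, so
$$
M(1-p)^{M-1}=\int_0^\infty\mathbf 1\{p\le e^{-z}\}\,e^zK_M(z)\,dz .\tag{3}
$$
Substitute (3) into (2) and exchange the expectation with the integral, all terms being nonnegative. This proves the identity. When $d\equiv1$ we have $p_c=U$ and $D_s\equiv1$, so $K_M$ integrates to one.

(b) Fix $x$, take the prior $Q_Y^{\mathcal C}$, and suppose that $k$ indices attain $\min_i d(x,y_i)$. Each of them has $p_c=kU/M$, which is at most $1/M$ with probability $1/k$. Every other index has $p_c>1/M$ almost surely. Therefore
$$
\min_i d(x,y_i)=\sum_{i=1}^M d(x,y_i)\,\mathbb P\{p_c(y_i\mid x;U)\le1/M\}.
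$$
The average of the right side over $X$ is $D_s(\log M,Q_Y^{\mathcal C})$. ∎

**Remark 5** (What has been removed). Taking $M=\lceil e^R\rceil$ with $R>0$ in (a) gives the statement of [1]. The proof there uses the uniformity of $p_c$, an almost-sure quantile inverse, the density of a minimum of uniforms, and integration by parts against an absolutely continuous primitive. None of these occurs above, and neither does the assumption that the alphabets are finite or that $d$ is bounded. Part (b) is the tie count of [3, Prop. 6] without the auxiliary test channel. It does not need the general rank identity [1, Lem. 39].

### C. The spectrum in terms of distortion balls

From here on the alphabets are finite. Put $d_{\max}=\max d$ and $q_x(t)\triangleq Q_Y\{d(x,\cdot)\le t\}$. The next formula is the usual layer-cake form of a tail mean. Its case of a $0$–$1$ distortion is [1, Lem. 14].

**Proposition 6** (Ball formula). *For $z\ge0$,*
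$$
D_s(z,Q_Y)=\mathbb E\int_0^{d_{\max}}\big(1-e^zq_X(t)\big)_+\,dt .\tag{4}
$$
*In particular, $D_s$ is continuous and non-increasing in $z$, and convex in $Q_Y$.*

*Proof.* Fix $x$ and put $w=e^{-z}$. By Lemma 2,
$$
\mathbb P\{d(x,Y)>t,\ p_c\le w\}=\mathbb P\{q_x(t)<p_c\le w\}=(w-q_x(t))_+ .
$$
Integrate over $t$, average over $X$, and divide by $w$. Convexity follows because $q_x(t)$ is linear in $Q_Y$. ∎

For finite alphabets, (4) gives a second proof of Theorem 4(b) with no discussion of ties. Under $Q_Y^{\mathcal C}$, the number $Mq_x(t)$ counts the codewords in a ball. Since it is an integer,
$$
(1-Mq_x(t))_+=\mathbf 1\{\min_i d(x,y_i)>t\},
$$
and it remains to integrate over $t$.

**Corollary 7** (Explicit achievability). *If $M=\lceil e^R\rceil$ and $0<\gamma<R$, then*
$$
D_{\rm rand}(Q_Y,M)\le D_s(R-\gamma,Q_Y)+d_{\max}\,e^{-e^\gamma}.
$$

*Proof.* A random codebook misses a ball of mass $q$ with probability $(1-q)^M$. Thus $D_{\rm rand}=\mathbb E\int_0^{d_{\max}}(1-q_X(t))^M\,dt$, as in [8, Thm. 9] and [9]. For $w=e^{\gamma-R}$ we have the classical estimate (compare [10, Lem. 10.5.3])
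$$
(1-q)^M\le(1-q/w)_++(1-w)^M .
$$
It holds by convexity for $q\le w$ and by monotonicity for $q\ge w$. Finally $(1-w)^M\le e^{-Mw}\le e^{-e^\gamma}$. Now apply (4). ∎

This replaces the convex-integral lemma [1, Lem. 40] and slightly improves the remainder $d_{\max}e^{-e^\gamma(1-e^{-R})}$ stated there.

**Remark 8** (Rounding the size). The lower half of the sandwich displayed after [1, Thm. 11] has $R$ in place of $\log M$, and it must be read with $e^R$ an integer. For a uniform bit with Hamming distortion and $e^R=3/2$, two codewords achieve zero distortion, while (4) gives $D_s(R,Q_Y)\ge1/4$ for every $Q_Y$.

### D. Variational forms

For finite measures $P$ and $P'$, let $\beta_\alpha(P;P')$ be the minimum of $\sum TP'$ over tests $0\le T\le1$ with $\sum TP\ge\alpha$.

**Theorem 9** (Variational forms; [1, Thm. 12]). *For $z>0$,*
$$
D_s(z,Q_Y)=\min_W\mathbb E_{P_XW}\,d(X,Y)=e^z\max_{Q_X}\beta_{e^{-z}}\big(Q_X\times Q_Y;\,(P_X\times Q_Y)\cdot d\big).
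$$
*The minimum is over channels with $D_\infty(P_XW\|P_X\times Q_Y)\le z$, that is, with $W(y\mid x)\le e^zQ_Y(y)$ whenever $P_X(x)>0$.*

Both forms follow from a single inequality deduced from (4). The proof is in Appendix B.

## IV. Joint Source–Channel Coding with List Decoding

For a list of size one, random-coding bounds for this problem appear in [11], and the tightness of the meta-converse is proved in [12]. We prove the list versions of [1].

### A. Setup

A source $V\sim P_V$ takes values in a set $\mathcal V$ of size $N$. The codeword $x_V$ is sent through a channel $W$. Given the output $y$, the decoder lists the $L$ best symbols, $1\le L\le N$, under the scores $m(v,x_v,y)\in[0,\infty]$ and independent dithers. Let $P_e^L(\mathcal C)$ be the probability that $V$ is not listed. A random code has independent codewords $X_v\sim Q_{X|V}(\cdot\mid v)$.

Let $Q_{V,X}$ be the law of a pair $(\bar V,\bar X)$ with $\bar V$ uniform and $\bar X\sim Q_{X|V}(\cdot\mid\bar V)$, and let $\mu_y$ be the law of $m(\bar V,\bar X,y)$. For $(V,X,Y)\sim P_VQ_{X|V}W$, define
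$$
p_e\triangleq p_{\mu_Y}\big(m(V,X,Y),U\big),\qquad F_V(z)\triangleq\mathbb P\{p_e\ge e^{-z}\}.
$$

### B. Achievability and fixed-code exactness

**Theorem 10** ([1, Thms. 16 and 18]). *For any metric, the random code satisfies*
$$
\mathbb E\,P_e^L(\mathcal C)\le\mathbb E\min\Big\{1,\binom NLp_e^L\Big\}\le\mathbb E\min\Big\{1,\Big(\frac{eN}{L}\,p_e\Big)^L\Big\}.
$$
*For a fixed code, with $p_e$ computed under the prior $Q_{X|V}(\cdot\mid v)=\delta_{x_v}$,*
$$
P_e^L(\mathcal C)=\mathbb P\{p_e\ge L/N\}\ \ge\ \inf_{Q_{X|V}}F_V(\log N-\log L).
$$

*Proof.* Condition on $(V,X,Y)$. The other codewords remain independent with their original laws, and a list error is the event $B\ge L$. Apply Lemma 1 with $\mu_j$ the law of $m(j,\bar X,Y)$ for $\bar X\sim Q_{X|V}(\cdot\mid j)$. These laws have average $\mu_Y$. Part 1 of the lemma and $\binom NL\le(eN/L)^L$ give the first display. Part 2 gives the second. ∎

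### C. The meta-converse

**Theorem 11** ([1, Thm. 20]). *Let $m(v,x,y)=NP_V(v)W(y\mid x)/Q^0(y)$ be the matched metric, where $Q^0$ is any output distribution of full support. For $z\ge0$,*
$$
F_V(z)=\max_{Q_Y}\beta_{1-e^{-z}}\big(Q_{V,X}\times Q_Y;\,P_VQ_{X|V}W\big).
$$

*Proof.* Both sides vanish at $z=0$. For $z>0$, apply Theorem 9 with source $Y\sim Q^0$, reproduction prior $Q_{V,X}$, and distortion $m$. The weighted measure $(Q^0\times Q_{V,X})\cdot m$ is $P_VQ_{X|V}W$. With the dither $1-U$, the pairwise correct probability is $1-p_e$. Hence, for $w=1-e^{-z}$,
$$
w\,D_s(-\log w,Q_{V,X})=\mathbb P\{1-p_e\le w\}=F_V(z).
$$
The $\beta$-form in Theorem 9 is now the claim. ∎

## V. Channel Coding with an Erasure Option

Decoding with erasures goes back to Forney [13]. We analyze the two-threshold rule of [1] and then the probability of correct decoding.

### A. Setup and decision rule

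Messages are equiprobable, and the score of $x$ is $m(x,y)\in[0,\infty]$. Fix a prior $Q_X$, and let $p_e(x\mid y;u)$ be (1) with $s=m(x,y)$ and with $\mu$ the law of $m(\cdot,y)$ under $Q_X$. For $(X,Y)\sim Q_XW$, put $p=p_e(X\mid Y;U)$ and
$$
\tilde P_e(R)\triangleq\mathbb E\min\{1,e^Rp\},\qquad F_c(Q_X;z)\triangleq\mathbb P\{p\le e^{-z}\}.
$$

Let $M=\lceil e^R\rceil$, $\gamma\ge0$, and $p_i=p_e(X_i\mid Y;U_i)$. The decoder outputs $i$ if $p_i\le e^{-R-\gamma}$ and $p_i\le e^{-\gamma}p_j$ for all $j\ne i$. If no index qualifies, it erases. Write $P_{\rm era}$ and $P_{\rm ue}$ for the probabilities of an erasure and of a wrong output.

### B. Achievability

**Theorem 12** ([1, Thm. 22]). *For codewords drawn i.i.d. from $Q_X$,*
$$
\mathbb E\,P_{\rm era}\le\tilde P_e(R+\gamma),\qquad\mathbb E\,P_{\rm ue}\le e^{-\gamma}\tilde P_e(R).
$$

*Proof.* Condition on the message, its codeword and dither, and $Y$. This fixes the PEP $p$ of the transmitted codeword. There are at most $e^R$ rivals, and by Lemma 2 each has a uniform PEP $p_j$.

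If $e^{R+\gamma}p\le1$, an erasure requires some $p_j<e^\gamma p$. Its conditional probability is therefore always at most $\min\{1,e^{R+\gamma}p\}$.

A wrong output requires some $p_j\le e^{-\gamma}\min\{e^{-R},p\}$. Its conditional probability is at most $e^{-\gamma}\min\{1,e^Rp\}$. Take expectations. ∎

### C. Correct decoding

Now let $P_c$ be the probability that the dithered maximum-metric decoder, without erasures, is correct.

**Theorem 13** ([1, Thms. 26–28]).

*(a) Draw $M\ge2$ codewords i.i.d. from $Q_X$. Put $R=\log(M-1)$ and $g(z)=(1-e^{-z})^{M-1}$. Then $\mathbb E P_c=\int_0^\infty F_c(Q_X;z)g'(z)\,dz$, and for every $\gamma>0$ (in particular for $\gamma=\log R$ when $R>1$),*
$$
(1-e^{-\gamma})F_c(Q_X;R+\gamma)\le\mathbb EP_c\le F_c(Q_X;R-\gamma)+e^{-e^\gamma}.
$$

*(b) A fixed code of size $M$ has $P_c(\mathcal C)=F_c(Q_X^{\mathcal C};\log M)\le\sup_{Q_X}F_c(Q_X;\log M)$.*

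*(c) Let $P_Y$ be the output law, and take the matched metric $m=W(y\mid x)/P_Y(y)$ on its support. For $z>0$,*
$$
F_c(Q_X;z)=e^{-z}\max_{W^*}\sum_x\sum_{y\in\operatorname{supp}P_Y}W^*(x\mid y)W(y\mid x),
$$
*where $W^*$ ranges over reverse channels with $W^*(x\mid y)\le e^zQ_X(x)$.*

*Proof.* (a) As in (2), $\mathbb EP_c=\mathbb E(1-p)^{M-1}$. Dividing (3) by $M$ and taking expectations gives the integral. The inequalities $1-e^Rp\le(1-p)^{M-1}\le\exp(-e^Rp)$ give
$$
(1-e^{-\gamma})\mathbf 1\{p\le e^{-R-\gamma}\}\le(1-p)^{M-1}\le\mathbf 1\{p\le e^{\gamma-R}\}+e^{-e^\gamma},
$$
and the bounds follow by taking expectations.

(b) Theorem 10 with $L=1$ gives $P_c(\mathcal C)=\mathbb P\{p<1/M\}$. Given $(X,Y)$, the variable $p$ is uniform on an interval of length at least $1/M$, so equality $p=1/M$ has probability zero.

(c) Apply Theorem 9 with source $Y\sim P_Y$, reproduction prior $Q_X$, and distortion $m_{\max}-m$. Then $p_c=p_e$, and Lemma 2 gives $D_s(z,Q_X)=m_{\max}-e^zF_c(Q_X;z)$. The minimum in Theorem 9 equals $m_{\max}$ minus the displayed maximum. ∎

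## VI. The Two-User Multiple-Access Channel

### A. Setup

Let $(V_1,V_2)$ have any joint law on $\mathcal V_1\times\mathcal V_2$, and put $N_k=|\mathcal V_k|$. Terminal $k$ sends its codeword $X_k=X_k(V_k)$. In a random code all codewords are independent, with $X_k(v)\sim Q_{X_k|V_k}(\cdot\mid v)$. The decoder observes the channel output $y$ and selects the best pair under the scores $m(v_1,X_1(v_1),v_2,X_2(v_2),y)$, with one dither for each pair.

Given $(V_1,X_1,V_2,X_2,Y)$, let $s$ be the score of the transmitted pair and $U$ its dither. Let $\mu_k$ be the law of the score when $(V_k,X_k)$ is replaced by a fresh uniform symbol and a fresh codeword drawn from its prior. Let $\mu_{1,2}$ be the law when both terminals are replaced independently. Define
$$
E_1=N_1p_{\mu_1}(s,U),\qquad E_2=N_2p_{\mu_2}(s,U),\qquad E_{1,2}=N_1N_2p_{\mu_{1,2}}(s,U).
$$

### B. Achievability and converse

**Theorem 14** ([1, Thms. 31 and 34]). *For any metric and any priors, the random code satisfies*
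$$
\mathbb E\,P_e(\mathcal C)\le\mathbb E\min\{1,E_1+E_2+E_{1,2}\}.
$$
*For a fixed code, with the point-mass priors that it induces,*
$$
P_e(\mathcal C)=\mathbb P\{E_{1,2}\ge1\}\ge\max\big\{\mathbb P\{E_1\ge1\},\mathbb P\{E_2\ge1\}\big\}.
$$

*Proof.* Condition on the transmitted tuple, $Y$, and $U$. Expanding the uniform average in $\mu_1$ writes $E_1$ as a sum of nonnegative terms indexed by $v_1\in\mathcal V_1$. For $v_1\ne V_1$, the term is the probability that $(v_1,V_2)$ beats the transmitted pair, because $X_1(v_1)$ still has its prior law. In the same way, $E_2$ contains the terms for pairs that differ only in the second coordinate, and $E_{1,2}$ contains those for pairs that differ in both. The union bound proves the first claim.

For a fixed code, condition on $(V_1,V_2,Y)$. Let $B$, $B_1$ and $B_2$ count the pairs that beat the transmitted one in the whole grid, in $\mathcal V_1\times\{V_2\}$, and in $\{V_1\}\times\mathcal V_2$. By part 2 of Lemma 1, they have the laws of $\lfloor E_{1,2}\rfloor$, $\lfloor E_1\rfloor$ and $\lfloor E_2\rfloor$, respectively. An error is the event $B\ge1$, and $B\ge\max\{B_1,B_2\}$. ∎

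## VII. Conclusion

The exact random-coding distortion is the channel-coding success probability weighted by the distortion and summed over the codewords. Seen this way, the spectrum identity needs only symmetry, independence, and the one-variable integral (3), and it holds on arbitrary measurable alphabets. For finite alphabets, the remaining theorems of [1] follow from the ball formula (4) and the two lemmas of Section II.

## Appendix A. Maclaurin's Inequality

We include the classical proof of the case used in Lemma 1; see [14, Thm. 52]. Let $\pi_1,\dots,\pi_N\ge0$ have mean $p$, and put $\sigma_L=\sum_{|J|=L}\prod_{j\in J}\pi_j$.

All roots of $\prod_j(t+\pi_j)$ are real and nonpositive. By Rolle's theorem, the same holds for its $(N-L)$th derivative. Made monic, this derivative is $\prod_{i=1}^L(t+r_i)$ with $r_i\ge0$. Comparing coefficients gives
$$
\sum_ir_i=Lp,\qquad\prod_ir_i=\sigma_L\Big/\binom NL .
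$$
The arithmetic–geometric mean inequality yields $\sigma_L\le\binom NLp^L$. ∎

## Appendix B. Proof of Theorem 9

The optimizers below are those of [3, Thm. 8]. The ball formula verifies both without a likelihood-ratio case analysis.

Put $w=e^{-z}$ and $\tau_x=\min\{t\ge0:q_x(t)\ge w\}$. For a test $T:\mathcal X\times\mathcal Y\to[0,1]$, let $s_x=\mathbb E_{Q_Y}T(x,Y)$. Since $T\le 1$,
$$
\mathbb E_{Q_Y}\big[T(x,Y)\,\mathbf 1\{d(x,Y)>t\}\big]\ge s_x-q_x(t).
$$
Integrate over $0\le t<\tau_x$, which is exactly the range where $q_x(t)<w$. Averaging over $X$ and using (4) gives
$$
\mathbb E_{P_X\times Q_Y}[d\,T]\ \ge\ w\,D_s(z,Q_Y)+\sum_xP_X(x)\,\tau_x\,(s_x-w).\tag{5}
$$
Now let $T^*(x,y)=\mathbb P\{p_c(y\mid x;U)\le w\}$. This test has $s_x=w$ for every $x$ by Lemma 2, and $\mathbb E[d\,T^*]=wD_s(z,Q_Y)$ by Definition 3.

*The channel form.* On the support of $P_X$, the admissible channels are exactly $W(y\mid x)=Q_Y(y)T(x,y)/w$ for tests with $s_x=w$. By (5), each has expected distortion at least $D_s(z,Q_Y)$. The test $T^*$ attains this value.

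*The $\beta$-form.* The test $T^*$ is feasible for every $Q_X$, so $\beta_w\le wD_s(z,Q_Y)$ always. For the reverse inequality, put $\lambda=\sum_xP_X(x)\tau_x$ and choose $Q_X$ with $\lambda Q_X(x)=P_X(x)\tau_x$; any $Q_X$ will do if $\lambda=0$. The last sum in (5) becomes $\lambda(\mathbb E_{Q_X\times Q_Y}T-w)$, which is nonnegative for every feasible test. Hence $\beta_w\ge wD_s(z,Q_Y)$ for this $Q_X$. ∎
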